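\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\huge On the limits of finite momentum in local sampling algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guided walk Metropolis is known to converge at polynomial rate $r$, twice that of the random walk Metropolis, when the tails of the target density on $\R$ are exactly proportional to $|x|^{-1-r}$. We determine how much of this gain survives a relative error of order $|x|^{-a}$ in the power law, for $0\le a<1$. The guided walk then has rate at least $r/(2-a)$, and we construct a smooth target on which no local sampler with finitely many momentum states does better. Here local means that each move stays in a window whose radius has exponential tails, and depends only on the momentum and on density ratios in that window. When $a=0$ our target is asymptotic to the power law, yet no such sampler improves on the random walk rate. The negative result extends to every dimension. We also show that on a circle of length $L$, for potentials of oscillation at most $\delta\le1$, the best worst-case mixing time of a local sampler with unit range and $K\ge2$ momentum states is of order $L+\delta L^2/K^2$.
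\end{abstract}

\section{Introduction}

Momentum is the standard remedy for random walk behaviour in Markov chain Monte Carlo. Its cheapest form is one bit recording the direction of travel, as in the guided walk Metropolis \cite{gustafson} and the lifted chain of \cite{dhn}. Where the target is flat the bit rarely flips, so a distance $L$ is covered in about $L$ steps rather than $L^2$. Liu, Zhou and Livingstone \cite{lzl} recently turned this into a statement about convergence. If the target density on $\R$ equals $C_0|x|^{-1-r}$ outside a compact set, then the guided walk has polynomial rate $r$, against $r/2$ for the random walk Metropolis \cite{jr07}. A similar gain was found earlier for the Zig-Zag process \cite{vr}.

One would like to relax the exact power law, for instance to $\pi(x)\sim C_0|x|^{-1-r}$. Small ripples in $\pi$ cause rejections, and each rejection turns the guided walk around. It is natural to hope that a better algorithm could avoid this, by delaying rejections, looking ahead or carrying a few more bits. We show that for a broad class of algorithms this hope is mistaken.

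The general limits known for momentum are of square root type. They were proved for finite chains in \cite{clp}, and developed in \cite{rs,ast,el} and, for subgeometric diffusions, in \cite{grw}. Such results cap the gain, but do not say when it is available. Absence of any gain on heavy tails is known for particular dynamics, such as the underdamped Langevin diffusion \cite{bm}. On the constructive side, the optimal lifts of \cite{clp} need global knowledge of the target. The closest work on lifts built from local information is that of Hayes and Sinclair \cite{hs}, who accelerate a chain on trees when the errors in its weights are $o(1)$. Our lower bounds depend on the number of momentum states, and they apply to targets for which a globally informed lift does achieve the full gain.

In Section \ref{sec:lower} we define local samplers. These see the target only through density ratios near the current point, and include the random walk, guided walk and Zig-Zag algorithms. For $0\le a<1$ and every dimension we construct a target, within relative error $o(\|x\|^{-a})$ of a power law in the supremum norm, on which every local sampler with finitely many momentum states has rate at most $r/(2-a)$.

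In Section \ref{sec:upper} we show that the argument is sharp in one dimension, in two senses. First, the guided walk attains $r/(2-a)$ on all targets with that degree of accuracy, so one bit already gives the optimal worst-case exponent. Second, we find exactly what further bits are worth. For bounded potentials on a circle and samplers of unit range, $K$ momentum states reduce the diffusive part of the worst-case mixing time by a factor of order $K^2$, and no more.

\section{Local samplers \& a barrier to acceleration}
\label{sec:lower}

Let $\pi\propto e^{-U}$ be a positive density on $\R^d$ or on a circle. Write $\|\cdot\|$ for the supremum norm and $[K]:=\{1,\dots,K\}$. The state is $\xi=(x,i)$, with position $x$ and momentum $i\in[K]$. The invariant distribution is $\mu:=\pi\otimes\nu$, where $\nu$ is any distribution on $[K]$. Positive constants $c,C$ may change from line to line.

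\begin{definition}
\label{def:local}
A $\mu$-invariant kernel $P$ is a \emph{local sampler with $K$ momentum states} if a transition from $(x,i)$ can be generated as follows.
\begin{itemize}
\item[(i)] A range $R\ge0$ is drawn from a fixed distribution with a finite exponential moment.
\item[(ii)] The chain moves to $(x+s,j)$ with $\|s\|\le R$. The law of $(s,j)$ depends only on $i$, on $R$, and on the function $t\mapsto U(x+t)-U(x)$ restricted to $\|t\|\le R$.
\end{itemize}
\end{definition}

We assume no form of detailed balance and no accept/reject structure, and the rule in (ii) may be tuned to $\pi$. The Gaussian random walk Metropolis is local with $K=1$ and the guided walk with $K=2$. So are their multiple-try and delayed rejection variants with a fixed number of Gaussian proposals. The unit speed Zig-Zag process, observed at integer times, is local with $K=2^d$.

The \emph{polynomial rate} of $P$ is the supremum of those $\beta\ge0$ for which there is a finite function $M$ such that
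\begin{equation}
\label{eq:rate}
\|P^n(\xi,\cdot)-\mu\|_{TV}\le M(\xi)n^{-\beta}\qquad\text{for all $\xi$ and all } n\ge1.
\end{equation}
Below, $\xi_n=(X_n,I_n)$ is the stationary chain, inner products and $\|\cdot\|_2$ refer to $L^2(\mu)$, and
\[
\cE_\Lambda(f):=\E\big[(f(\xi_1)-f(\xi_0))^2;\,X_0\in\Lambda\big].
\]
We omit $\Lambda$ when it is the whole space.

The key estimate concerns a \emph{ramp}, meaning a region on which $U$ is linear. It bounds the current that any function $f$ can carry up the ramp.

\begin{proposition}
\label{prop:ramp}
Let $P$ be a local sampler with at most $K$ momentum states. Let $\ell\ge1$, $H:=K\ell$, $0<\theta\le1/H$ and $w\ge2\ell$. Suppose that
\[
\pi(x)=\pi_*e^{-\theta x_1}\quad\text{on }[-6H,6H]\times[-w-\ell,w+\ell]^{d-1},
\]
and that $\eta:=\PP(R>\ell)/\pi_*\le\theta$. Put $\Lambda:=[-4H,4H]\times[-w,w]^{d-1}$, $\sigma:=\pi_*(2w)^{d-1}$ and $\chi(x):=\I\{x_1>0\}$. Then every measurable $f$ with values in $[0,1]$ satisfies
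\[
\Big|\E\big[f(\xi_0)(\chi(X_1)-\chi(X_0));\,X_0\in\Lambda\big]\Big|
\le C\sqrt{\frac{\sigma\,\cE_\Lambda(f)}{\theta}}
+C\sigma H\left(\frac{(d-1)\ell}{w}+\frac{\sqrt\eta}{\theta}\right),
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The last term vanishes if $d=1$ and $R\le\ell$. To see why such a bound should hold, picture a stream of probability that climbs the ramp without turning back. Its flux is constant while the density falls, so it must occupy an increasing share of the momentum states. A local sampler acts identically at all points of the ramp, so the momentum itself must count the steps taken, and with $K$ states it cannot count beyond $K$.

An inequality of this kind is a sector condition, and it forces diffusive motion by a standard resolvent argument (see e.g.\ \cite{klo}).

\begin{lemma}
\label{lem:slow}
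Let $\varphi$ be a function of position with values in $[0,1]$. Suppose that $|\jp{f,(I-P)\varphi}|\le A_1\cE(f)^{1/2}+A_2$ for all measurable $f$ with values in $[0,1]$. If $T$ is geometric on $\{0,1,\dots\}$ with mean $\tau$, and independent of the chain, then
\[
\E\big[(\varphi(X_T)-\varphi(X_0))^2\big]\le2A_1\sqrt\tau\,\|\varphi\|_2+2A_2\tau.
\]
\end{lemma}

\begin{proof}
The function $g:=\E[(P^*)^T\varphi]$ has values in $[0,1]$ and solves $\varphi-g=\tau(I-P^*)g$. Hence $\cE(g)=2\jp{g,\varphi-g}/\tau\le\|\varphi\|_2^2/\tau$. The expectation to be bounded equals $2\jp{\varphi-g,\varphi}=2\tau\jp{g,(I-P)\varphi}$, and the hypothesis applies.
\end{proof}

We can now give the main result. The target is a power law interrupted by many short, gentle ramps.

\begin{theorem}
\label{thm:lower}
Let $d\ge1$, $r>0$ and $0\le a<1$. There is a density $\pi(x)\propto e^{-\Phi(\|x\|)}$ on $\R^d$, with $\Phi$ smooth, constant near $0$ and satisfying $\Phi'(t)\to0$ as $t\to\infty$, such that
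\[
\pi(x)=C_0\|x\|^{-d-r}\big(1+o(\|x\|^{-a})\big)\qquad\text{as }\|x\|\to\infty,
\]
and every local sampler for $\pi$ with finitely many momentum states has polynomial rate at most $r/(2-a)$.
\end{theorem}

\begin{proof}
\textit{The target.} Let $\Phi_0$ be smooth, constant near $0$ and equal to $(d+r)\log t$ for $t\ge1$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For each sufficiently large integer $k$ put
\[
\rho:=2^k,\qquad\theta:=\rho^{-a}k^{-5},\qquad N:=\lfloor\rho/(4k^4)\rfloor,\qquad\rho_m:=\rho+(4m-2)k^4\quad(1\le m\le N).
\]
The intervals $|t-\rho_m|<2k^4$ are disjoint subsets of $[\rho,2\rho]$. On each of them define
\[
\Phi(t):=\Phi_0(t)+\zeta\big((t-\rho_m)/k^4\big)\big[\Phi_0(\rho_m)+\theta(t-\rho_m)-\Phi_0(t)\big],
\]
and elsewhere let $\Phi:=\Phi_0$. On $[\rho,2\rho]$ we have $|\Phi-\Phi_0|\le Ck^4(\theta+1/\rho)=o(\rho^{-a})$ and $|\Phi'|\le C(\theta+1/\rho)$, which gives the stated asymptotics. Moreover $\Phi$ is linear with slope $\theta$ within distance $k^4$ of each $\rho_m$.

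\textit{A slowly changing function.} Fix a local sampler, on which constants may now depend, and take $\ell:=k^2$. For large $k$ we have $6H\le k^4$ and $\theta H\le1$, while $\PP(R>\ell)\le Ce^{-ck^2}$ is smaller than every power of $1/\rho$.

Let $\chi_m:=\I\{\|x\|>\rho_m\}$. After a translation and a signed permutation of coordinates, Proposition \ref{prop:ramp} applies to each of the $2d$ faces of the cube $\|x\|=\rho_m$, with $w=\rho_m-7H$ and $\sigma\le C\rho^{-1-r}$. Let $\Lambda_m$ be the union of the corresponding disjoint sets $\Lambda$. For a step from one of these sets with $R\le\ell$, the increment of $\chi_m$ is that of the half-space indicator in the proposition. A step with $R\le\ell$ from outside $\Lambda_m$ can change $\chi_m$ only if $\big|\|X_0\|-\rho_m\big|\le\ell$ and two coordinates of $X_0$ exceed $w$ in modulus. This event has probability at most $C\ell H\rho^{-2-r}$. Therefore, for $0\le f\le1$,
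\[
|\jp{f,(I-P)\chi_m}|\le C\big(\rho^{-1-r}\cE_{\Lambda_m}(f)/\theta\big)^{1/2}+Ck^4\rho^{-2-r}.
\]
The sets $\Lambda_m$ are disjoint. By Cauchy--Schwarz, $\varphi:=N^{-1}\sum_m\chi_m$ satisfies the hypothesis of Lemma \ref{lem:slow} with
\[
A_1^2=\frac{C\rho^{-1-r}}{\theta N}\le Ck^9\rho^{a-2-r},\qquad A_2=Ck^4\rho^{-2-r}.
\]
Also $\varphi=0$ on $\|x\|\le\rho$, $\varphi=1$ on $\|x\|\ge2\rho$, and $\|\varphi\|_2^2\le C\rho^{-r}$. Choosing $\tau:=\rho^{2-a}k^{-10}$ gives
\begin{equation}
\label{eq:noescape}
\PP\big(\|X_0\|\le\rho,\ \|X_T\|\ge2\rho\big)=o(\rho^{-r})\qquad\text{as }k\to\infty.
\end{equation}

\textit{The rate.} Suppose that \eqref{eq:rate} holds with $\beta>r/(2-a)$. Choose a bounded set $S$ with $\mu(S)>0$ on which it holds with a constant $M_0$ in place of $M$. For large $k$ the probability in \eqref{eq:noescape} is at least
\[
\mu(S)\,\PP(T\ge\tau)\big[\pi(\|x\|\ge2\rho)-M_0\tau^{-\beta}\big]\ge c\rho^{-r},
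\]
because $\PP(T\ge\tau)\to e^{-1}$ and $\tau^{-\beta}=o(\rho^{-r})$. This is a contradiction.
\end{proof}

\begin{remark}
One target works for all $K$ and all local samplers. The last step uses only the law of the position, and only a set of starting points of positive measure. So for every $\beta>r/(2-a)$ and $\mu$-almost every starting point, $n^\beta\|\mathcal L(X_n)-\pi\|_{TV}$ is unbounded.
\end{remark}

\section{Optimal local samplers in one dimension}
\label{sec:upper}

\subsection{Approximately polynomial tails}
\label{subsec:poly}

The guided walk has momentum $p\in\{-1,+1\}$, with $\nu$ uniform. From $(x,p)$ it proposes $y=x+\epsilon p|Z|$, where $Z\sim N(0,1)$ and $\epsilon>0$. It moves to $(y,p)$ with probability $\min(1,\pi(y)/\pi(x))$, and to $(x,-p)$ otherwise. Write $\jp{x}:=1+|x|$ and $\pi_0(x):=C_0\jp{x}^{-1-r}$.

\begin{assumption}
\label{ass:tails}
There are constants $r,C_0,C_1>0$ and $a\in[0,1]$ such that the density $\pi$ on $\R$ satisfies $|\log\pi(x)-\log\pi_0(x)|\le C_1\jp{x}^{-a}$ for all $x$.
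\end{assumption}

No continuity or monotonicity is required. The targets of \cite[Section 3.1]{lzl} satisfy the assumption with $a=1$, as do Student $t$ distributions.

\begin{theorem}
\label{thm:gw}
Under Assumption \ref{ass:tails} the guided walk has polynomial rate at least $r/(2-a)$, and the Gaussian random walk Metropolis has polynomial rate at least $r/2$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

For $0\le a<1$, Theorems \ref{thm:lower} and \ref{thm:gw} together identify the best rate that a local sampler with finitely many momentum states can guarantee under Assumption \ref{ass:tails}. It is exactly $r/(2-a)$, and the guided walk attains it. The doubling found in \cite{lzl} therefore tolerates a relative error $O(|x|^{-1})$, and the exponent $1$ cannot be lowered.

The case $a=0$ is the most extreme. The target of Theorem \ref{thm:lower} then satisfies $\pi(x)\sim C_0|x|^{-1-r}$ and $U'(x)\to0$, so the acceptance rate tends to one in the tails. Even so, the random walk rate $r/2$ is optimal among all these samplers.

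\begin{remark}
\label{rem:global}
Some restriction like Definition \ref{def:local}(ii) is necessary. Let $P_0$ be the guided walk for the density proportional to $\pi_0$, and choose $c$ with $c\pi_0\le\pi$. The kernel $I+(c\pi_0/\pi)(P_0-I)$ is $\mu$-invariant and has two momentum states. Since $\pi_0/\pi$ is bounded below, it inherits the small sets of $P_0$ and its drift condition \eqref{eq:drift}, so it has rate at least $r$. It uses knowledge of the envelope $\pi_0$, however, which density ratios on a ramp do not reveal.
\end{remark}

\subsection{Bounded potentials}
\label{subsec:circle}

The number of momentum states does not affect the exponents above, so we measure its effect on a compact space. Let $\pi\propto e^{-U}$ on the circle $\R/L\mathbb Z$, write $\operatorname{osc}U:=\sup U-\inf U$, and let
\[
t_{\mathrm{mix}}:=\min\big\{n:\ \sup\nolimits_\xi\|P^n(\xi,\cdot)-\mu\|_{TV}\le1/4\big\}.
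\]

\begin{theorem}
\label{thm:circle}
There are absolute constants $c,C>0$ such that the following hold for all $L\ge2$, $0<\delta\le1$ and $K\ge2$.
\begin{itemize}
\item[(i)] There is a potential with $\operatorname{osc}U\le\delta$ for which every local sampler with $R\le1$ and at most $K$ momentum states has $t_{\mathrm{mix}}\ge c(L+\delta L^2/K^2)$.
\item[(ii)] There is a local sampler with $R\le1$ and at most $K$ momentum states, whose rule depends only on $(L,\delta,K)$, that has $t_{\mathrm{mix}}\le C(L+\delta L^2/K^2)$ for every measurable $U$ with $\operatorname{osc}U\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:circle}.
\end{proof}

In particular, order $1+\sqrt{\delta L}$ momentum states are necessary and sufficient to guarantee ballistic mixing, in time of order $L$.

The sampler in (ii) combines the guided walk with a finite-precision version of Neal's idea \cite{neal} of keeping the acceptance variable between iterations. Put
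\[
m:=\lfloor K/2\rfloor,\qquad D:=\min(L,\,10^{-4}m^2/\delta),\qquad u_0:=0,\qquad u_k:=e^{-2\delta(1-k/m)}\quad(1\le k\le m).
\]
If $D<100$, use the random walk Metropolis with uniform increments on $[-1,1]$. Otherwise the momentum is $(p,k)\in\{-1,+1\}\times[m]$, with $\nu(p,k):=(u_k-u_{k-1})/2$. With probability $1/D$ a transition is a \emph{refreshment}, which redraws the momentum from $\nu$ and leaves $x$ fixed. Otherwise it is the following \emph{move}.
\begin{enumerate}
\item Draw $u$ uniformly from $(u_{k-1},u_k]$ and $S$ uniformly from $[0,1]$. Put $y:=x+pS$ and $u':=u\pi(x)/\pi(y)$.
\item If $u'\le1$, go to $(y,p,k')$, where $u'\in(u_{k'-1},u_{k'}]$. Otherwise go to $(x,-p,k)$.
\end{enumerate}
Under $\mu$ the point $(x,u\pi(x))$ is uniform below the graph of $\pi$. Given $S$, the move shifts this point horizontally by $pS$ if it then stays below the graph, and reverses $p$ if not. This map is a measure-preserving bijection, so $\mu$ is invariant. All of the available precision is spent on values of $u$ near $1$, where rejections are decided.

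\section{Discussion}

The advantage of the guided walk on polynomial tails depends on the fine structure of the density, and not only on its asymptotic form. Within the class of local samplers with finite momentum, this sensitivity cannot be designed away. Additional states do help, by a factor $K^2$ in the setting of Theorem \ref{thm:circle}, but no fixed number of them improves the worst-case polynomial exponent on $\R$.

Our lower bounds do not cover continuous momentum, heavy-tailed increments, or rules that depend explicitly on position. We have also not shown that the exponent in Theorem \ref{thm:lower} is attained when $d\ge2$. It would be interesting to know whether a single local rule with a real-valued momentum has rate $r$ for every target satisfying Assumption \ref{ass:tails} with $a=0$.

\appendix

\section{Proofs of Section \ref{sec:lower}}
\label{app:lower}

Fix $\ell$, $H=K\ell$ and $0<\theta\le1/H$. An \emph{edge} is a triple $\mathsf e=(i,j,s)\in[K]^2\times[-\ell,\ell]$, leading from $i$ to $j$ with displacement $s$. For a finite measure $F$ on edges, of total mass $|F|$, put
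\[
\mathrm{In}_j:=\int_{\text{edges into }j}e^{\theta s}\,dF,\qquad\mathrm{Out}_j:=F(\text{edges out of }j).
\]
Call $F$ \emph{balanced} if $\mathrm{In}_j=\mathrm{Out}_j$ for every $j$.

For a walk $\gamma=(\mathsf e_1,\dots,\mathsf e_n)$ with partial displacements $t_0=0,t_1,\dots,t_n$, put $[\gamma]:=\sum_ke^{\theta t_{k-1}}\delta_{\mathsf e_k}$. This measure contributes $-1$ to $\mathrm{In}-\mathrm{Out}$ at the first vertex, $e^{\theta t_n}$ at the last, and nothing else. The following \emph{elementary} measures are therefore balanced.
\begin{itemize}
\item[(I)] $[\gamma]$, where $\gamma$ is a simple cycle of displacement zero.
\item[(II)] $[\gamma_1]/a_1+[\gamma_0]+e^{\theta t}[\gamma_2]/a_2$. Here $\gamma_1$ is a simple cycle at $i$ of displacement $d_1>0$, $\gamma_0$ is a possibly empty simple path from $i$ to $j$ of displacement $t$, and $\gamma_2$ is a simple cycle at $j$ of displacement $-d_2<0$. The constants are $a_1:=e^{\theta d_1}-1$ and $a_2:=1-e^{-\theta d_2}$.
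\end{itemize}
The walks in (II) may overlap. Each walk has at most $K$ edges, so its partial displacements lie in $[-H,H]$.

The first lemma is the classical decomposition of a generalised circulation (see e.g.\ \cite{gpt}). Deriving a sector condition from closed cycles, as in (I), is also classical \cite{klo}. The main work is to handle (II), which carries mass over unbounded distances.

\begin{lemma}
\label{lem:decomp}
Every finitely supported balanced measure is a non-negative combination of elementary measures.
\end{lemma}

\begin{proof}
It suffices to find an elementary measure within the support of a balanced $F\ne0$, since we can then subtract its largest possible multiple and use induction on the size of the support. Regard the support as a directed multigraph. Each of its vertices has an incoming and an outgoing edge. Suppose that no simple cycle has displacement zero.

Let $\mathcal S$ be a strongly connected component that no edge enters from outside. It contains a cycle. Suppose all its simple cycles have negative displacement, and let $h_j<\infty$ be the largest displacement of a walk in $\mathcal S$ ending at $j$. Then $s-h_j\le-h_i$ for every edge in $\mathcal S$, strictly for at least one. Hence $\sum_{j\in\mathcal S}e^{-\theta h_j}\mathrm{In}_j<\sum_{i\in\mathcal S}e^{-\theta h_i}\mathrm{Out}_i$, contradicting balance. So $\mathcal S$ contains a positive simple cycle.

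The same argument, with smallest displacements and reversed inequalities, gives a negative simple cycle in any component that no edge leaves. Some such component is reachable from $\mathcal S$, which yields a measure of type (II).
\end{proof}

For a bounded measurable $f$ on $\R\times[K]$ and $\chi(x)=\I\{x>0\}$, write $\nabla_{\mathsf e}f(x):=f(x+s,j)-f(x,i)$ and
\[
J(\mathsf e):=\int e^{-\theta x}f(x,i)\big(\chi(x+s)-\chi(x)\big)dx,\qquad v(\mathsf e):=\int_{-4H}^{4H}|\nabla_{\mathsf e}f(x)|\,dx.
\]

\begin{lemma}
\label{lem:current}
There is an absolute constant $C$ such that for every balanced $F$ and every $v_0\ge0$,
\[
\Big|\int J\,dF\Big|\le C\Big(\frac{|F|}{\theta H}\int(v-v_0)_+^2\,dF\Big)^{1/2}+C|F|v_0.
\]
\end{lemma}

\begin{proof}
The hypothesis and conclusion involve the integrals of finitely many bounded functions of the edge. The mean of a bounded random vector lies in the convex hull of its range, so we may assume that $F$ is finitely supported. Apply Lemma \ref{lem:decomp} and write $F=\sum_lF_l\delta_{\mathsf e_l}$, with one index $l$ for each occurrence of an edge in a walk of the decomposition. Put $b_l:=1/(\theta H)$ if that walk is a path $\gamma_0$, and $b_l:=1$ otherwise.

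\textit{Cutting off the flow.} We construct functions $G_l$ such that
\begin{equation}
\label{eq:cutoff}
\sum_l\int G_l\nabla_{\mathsf e_l}f\,dx=0,\qquad|G_l(x)|\le b_lF_le^{-\theta x},\qquad
G_l(x)=\begin{cases}0,&x\le-2H,\\F_le^{-\theta x},&x\ge4H.\end{cases}
\end{equation}
By linearity it is enough to treat one elementary measure. To each of its walks we attach an integrable function $g$, and give the $k$th edge the function $G(x)=g(x-t_{k-1})$. For a walk from $i$ to $j$, telescoping gives
\begin{equation}
\label{eq:telescope}
\sum_k\int g(x-t_{k-1})\nabla_{\mathsf e_k}f(x)\,dx=\int g(x)\big[f(x+t_n,j)-f(x,i)\big]dx.
\end{equation}
For type (I) the choice $g(x)=e^{-\theta x}\chi(x)$ satisfies \eqref{eq:cutoff}. For type (II) let
\[
W(x):=\theta\int_x^\infty e^{-\theta y}\min(1,y_+/H)\,dy,
\]
and define commuting operators by $\Delta_1g(x):=g(x-d_1)-g(x)$ and $\Delta_2g(x):=g(x)-g(x+d_2)$. Attach to $\gamma_1$, $\gamma_0$ and $\gamma_2$ the functions
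\[
g_1(x):=\frac{\Delta_2W(x)}{a_1a_2},\qquad g_0(x):=\frac{\Delta_1\Delta_2W(x)}{a_1a_2},\qquad g_2(x):=\frac{\Delta_1W(x-t)}{a_1a_2}.
\]
The three right-hand sides of \eqref{eq:telescope} are then
\[
\int g_0(x)f(x,i)\,dx,\qquad\int g_0(x)\big[f(x+t,j)-f(x,i)\big]dx,\qquad-\int g_0(x)f(x+t,j)\,dx,
\]
and they sum to zero. The function $W$ is constant for $x\le0$ and equals $e^{-\theta x}$ for $x\ge H$, while $\Delta_1e^{-\theta x}=a_1e^{-\theta x}$ and $\Delta_2e^{-\theta x}=a_2e^{-\theta x}$. This gives the last property in \eqref{eq:cutoff}.

For the middle property, $|W'|\le\theta e^{-\theta x}$ implies $|\Delta_1W|\le a_1e^{-\theta x}$ and $|\Delta_2W|\le a_2e^{-\theta x}$. Also $|W''|\le\theta^2e^{-\theta x}/(\theta H)$ almost everywhere, so
\[
|\Delta_1\Delta_2W(x)|=\Big|\int_{-d_1}^0\int_0^{d_2}W''(x+y+z)\,dz\,dy\Big|\le\frac{a_1a_2e^{-\theta x}}{\theta H}.
\]

\textit{The paths carry little mass.} In type (II) the mass of $[\gamma_0]$ is at most $eK$. The cycle $\gamma_1$ has at least $d_1/\ell$ edges and $a_1\le2\theta d_1$, so $[\gamma_1]/a_1$ has mass at least $1/(2e\theta\ell)$. The path thus carries at most a fraction $2e^2\theta H$ of the mass. It follows that
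\begin{equation}
\label{eq:weights}
\sum_lF_lb_l\le C|F|,\qquad\sum_lF_lb_l^2\le\frac{C|F|}{\theta H}.
\end{equation}

\textit{Conclusion.} Balance gives $\sum_lF_l\int e^{-\theta x}\nabla_{\mathsf e_l}(\chi f)\,dx=0$. Subtracting this from $\int J\,dF$ and adding the first identity in \eqref{eq:cutoff} yields
\[
\int J\,dF=\sum_l\int\big[G_l(x)-F_le^{-\theta x}\chi(x+s_l)\big]\nabla_{\mathsf e_l}f(x)\,dx.
\]
The bracket vanishes outside $[-4H,4H]$ and is at most $2e^4b_lF_l$ in modulus. Hence $|\int J\,dF|\le2e^4\sum_lF_lb_lv(\mathsf e_l)$. Now use $v\le(v-v_0)_++v_0$, Cauchy--Schwarz and \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ramp}]
Let $B:=[-w,w]^{d-1}$. On the event $R\le\ell$, the sampler sees the same function $t\mapsto\theta t_1$ from every position in $[-5H,5H]\times B$. So with $i\sim\nu$, the triple $(i,j,s)$ has on this event a sub-probability law $F_0$ that does not depend on the position. We also regard $F_0$ as a measure on edges, with displacement $s_1$.

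We first correct $F_0$ to a balanced measure. Let $A:=[-1/2,1/2]^d$, so that $\pi_*\le\pi(A)\le1$. The probability that $R\le\ell$ and $\xi_1\in A\times\{j\}$ is $\pi(A)\mathrm{In}_j$. Invariance therefore gives $\mathrm{In}_j\le\nu_j$ and $\sum_j(\nu_j-\mathrm{In}_j)\le\eta$. As $\mathrm{Out}_j=\nu_j\PP(R\le\ell)$, we obtain $\sum_j|\mathrm{In}_j-\mathrm{Out}_j|\le2\eta$. A unit mass on the loop $(j,j,\pm1)$ changes $\mathrm{In}_j-\mathrm{Out}_j$ by $e^{\pm\theta}-1$. Hence there is a measure $F_1$ on such loops, with $|F_1|\le4\eta/\theta$, for which $F:=F_0+F_1$ is balanced. Note that $|F|\le5$.

Apply Lemma \ref{lem:current} to $\bar f(x_1,i)$, the average of $f$ over the remaining coordinates in $B$, with $v_0:=8H(d-1)\ell/w$. Shifting $B$ by at most $\ell$ changes such an average by at most $(d-1)\ell/w$. So for $\|s\|\le\ell$,
\[
v(i,j,s_1)\le v_0+\frac1{(2w)^{d-1}}\int_\Lambda|f(x+s,j)-f(x,i)|\,dx.
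\]
Since $\pi\ge e^{-4}\pi_*$ on $\Lambda$, Cauchy--Schwarz gives $\int(v-v_0)_+^2dF_0\le CH\cE_\Lambda(f)/\sigma$. The loops contribute $\int v^2dF_1\le CH^2\eta/\theta$ and $\int|J|\,dF_1\le C\eta/\theta$. Consequently
\[
\Big|\int J\,dF_0\Big|\le C\sqrt{\frac{\cE_\Lambda(f)}{\sigma\theta}}+\frac{CH\sqrt\eta}{\theta}+Cv_0.
\]
The event $R\le\ell$ contributes exactly $\sigma\int J\,dF_0$ to the expectation in the proposition. Its complement contributes at most $\PP(R>\ell)\pi(\Lambda)\le C\sigma H\eta$ in modulus.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}

\subsection{Proofs of Subsection \ref{subsec:poly}}
\label{app:poly}

As in \cite{lzl}, we use Theorem 3.6 of \cite{jr02}. It states that if an irreducible, aperiodic chain satisfies
\begin{equation}
\label{eq:drift}
P\widetilde V\le\widetilde V-c\widetilde V^\alpha+C\,\I_{\mathcal C}
\end{equation}
for a finite $\widetilde V\ge1$, a small set $\mathcal C$ and some $0<\alpha<1$, then \eqref{eq:rate} holds with $\beta=\alpha/(1-\alpha)$. Because $\pi$ may be rough, we take $\widetilde V$ from the Green operator of the chain and bound it by an energy estimate.

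\begin{proof}[Proof of Theorem \ref{thm:gw}]
Constants may depend on $\pi$ and $\epsilon$. Let $q$ be the density of $\epsilon|Z|$, let $\lambda_\pm(x)$ be the rejection probability at $(x,\pm1)$, and for $s>0$ put $\kappa(x,s):=q(s)\min(\pi(x),\pi(x+s))$. Assumption \ref{ass:tails} and $a\le1$ give, for all real $x$ and $s$,
\begin{equation}
\label{eq:ratios}
\frac{\pi(x+s)}{\pi_0(x)}\ge c\jp{s}^{-1-r},\qquad\Big|\frac{\pi(x+s)}{\pi_0(x)}-1\Big|\le C\jp{x}^{-a}\jp{s}^{2+r}.
\end{equation}
(For the second bound, treat $|s|\le\jp{x}/2$ and $|s|>\jp{x}/2$ separately.) Hence $\lambda_\pm(x)\le C\jp{x}^{-a}$ and $\lambda_\pm\le1-c$.

Since $\pi$ vanishes at infinity, $\lambda_\pm$ is also bounded below on compact sets. Combining accepted steps with one or two rejections shows that, for every $n\ge4$, the kernel $P^n$ has a density component bounded below on compact sets. So the chain is irreducible and aperiodic, and $\mathcal C:=[-1,1]\times\{-1,+1\}$ is small.

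Fix $L>1$; constants will not depend on it. For a locally bounded function $w\ge0$ of position, let $Gw(\xi)$ be the expected sum of $w(X_n)$, starting from $\xi$, over the times $n\ge0$ before the position first lies outside $\{1<|x|<L\}$. The chain leaves this set in one step with probability bounded below, so $V:=Gw$ is bounded. It vanishes outside the set and satisfies $(I-P)V=w$ inside. Write $V_\pm:=V(\cdot,\pm1)$, $S:=V_++V_-\ge0$ and $\nabla_sV_\pm(x):=V_\pm(x+s)-V_\pm(x)$. Then
\[
2\cE(V)=\iint\kappa\big[(\nabla_sV_+)^2+(\nabla_sV_-)^2\big]dx\,ds+\int\pi(\lambda_++\lambda_-)(V_+-V_-)^2dx.
\]
The equation for $V$ and the bound $\lambda_\pm\le1-c$ also give
\begin{equation}
\label{eq:pointwise}
\max(V_+(x),V_-(x))\le Cw(x)+C\int_\R q(|s|)S(x+s)\,ds.
\end{equation}

\textit{Step 1: an energy estimate.} We claim that for all $y\in\R$,
\begin{equation}
\label{eq:energy}
\Big(\int_y^{y+1}S\,dx\Big)^2\le C\jp{y}^{2+r-a}\cE(V).
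\end{equation}
By reflection, and since $S$ vanishes outside $\{1<|x|<L\}$, it suffices to take $1\le y\le L$. Subtract the equations for $V$ at $(x,+1)$ and $(x,-1)$, multiply by $\pi\psi$ with $\psi:=\I_{(1,y)}/\pi_0$, and integrate. The function $w$ cancels, leaving
\begin{equation}
\label{eq:odd}
\iint\kappa(x,s)\big[\psi(x)\nabla_sV_+(x)+\psi(x+s)\nabla_sV_-(x)\big]dx\,ds=\int\psi\pi(\lambda_++\lambda_-)(V_+-V_-)\,dx.
\end{equation}
By Cauchy--Schwarz, the square of the right-hand side is at most $C\cE(V)\int_1^yx^{1+r-a}dx$.

By \eqref{eq:ratios}, both $\kappa(x,s)\psi(x)$ and $\kappa(x,s)\psi(x+s)$ differ from $q(s)\I_{(1,y)}(x)$ by at most
\[
\varepsilon(x,s):=Cq(s)\jp{s}^C\big[\jp{x}^{-a}\I_{(1,y)}(x)+\I_{[1-s,1]\cup[y-s,y]}(x)\big],
\]
and
\[
\iint\frac{\varepsilon^2}{\kappa}\,dx\,ds\le C\int_1^yx^{1+r-2a}dx+Cy^{1+r}\le Cy^{2+r-a}.
\]
A second application of Cauchy--Schwarz in \eqref{eq:odd} therefore gives
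\begin{equation}
\label{eq:gradient}
\Big(\int_0^\infty q(s)\int_1^y\nabla_sS\,dx\,ds\Big)^2\le Cy^{2+r-a}\cE(V).
\end{equation}
The double integral equals $\bar S(y)-\bar S(1)$, where $\bar S(y):=\int_0^\infty\bar q(u)S(y+u)\,du$ and $\bar q(u):=\int_u^\infty q$. The Gaussian tail satisfies $\bar q(u)\le C\int_u^{u+1}q$, and $S=0$ on $[0,1]$, so
\[
\bar S(1)\le C\int_0^1\int_0^\infty q(s)\nabla_sS(x)\,ds\,dx\le C\cE(V)^{1/2}.
\]
Finally $\int_y^{y+1}S\le C\bar S(y)$ because $S\ge0$. This proves \eqref{eq:energy}.

\textit{Step 2: occupation times.} Take $w=\I_{[y,y+1]}$. Then $\cE(V)=2\jp{V,w}=\int_y^{y+1}\pi S$, so \eqref{eq:energy} gives $\cE(V)\le C\jp{y}^{-r-a}$. Insert this into \eqref{eq:energy} on each unit interval and use \eqref{eq:pointwise}. Since $q$ has Gaussian decay, $V\le C\jp{y}^{1-a}$ at positions in $[y,y+1]$. By the strong Markov property,
\begin{equation}
\label{eq:occupation}
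G\I_{[y,y+1]}\le C\jp{y}^{1-a}\qquad\text{everywhere}.
\end{equation}

\textit{Step 3: the drift condition.} Take $w=\jp{x}^\gamma$ with $0<\gamma<r$, so that $w$ is $\pi$-integrable. The adjoint $P^*$ is $P$ conjugated by the flip $p\mapsto-p$. Hence $G$ is symmetric between functions of position, and \eqref{eq:occupation} gives
\[
\jp{\I_{[y,y+1]},Gw}=\jp{G\I_{[y,y+1]},w}\le C\jp{y}^{1-a}.
\]
Thus $\int_y^{y+1}S\le C\jp{y}^{2+r-a}$, and \eqref{eq:pointwise} gives $Gw\le C\jp{x}^{2+r-a}$.

Let $L\to\infty$, and let $\widetilde V$ be one plus the increasing limit of $Gw$. It obeys the same bound, it satisfies $P\widetilde V=\widetilde V-w$ outside $\mathcal C$, and $P\widetilde V$ is bounded on $\mathcal C$. So \eqref{eq:drift} holds with $\alpha=\gamma/(2+r-a)$. As $\gamma\uparrow r$ we have $\alpha/(1-\alpha)\to r/(2-a)$, as required.

For the random walk Metropolis take $S:=V$ and replace $a$ by $0$. Then \eqref{eq:gradient} follows directly from Cauchy--Schwarz and \eqref{eq:ratios}, and $G$ is symmetric by reversibility. The rest of the argument is unchanged apart from constants.
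\end{proof}

\subsection{Proofs of Subsection \ref{subsec:circle}}
\label{app:circle}

Throughout this subsection $\operatorname{osc}U\le1$, so $1/(eL)\le\pi\le e/L$.

\begin{proof}[Proof of Theorem \ref{thm:circle}(i)]
After $n$ steps the position lies in an arc of mass at most $2en/L$, so $t_{\mathrm{mix}}\ge3L/(8e)$ for every potential. This suffices if $L<1000K$. Otherwise let $U$ be a triangular wave with $2\lfloor L/(24K)\rfloor$ linear pieces of equal length and slopes $\pm\theta$, where $\theta:=\delta/(13K)$. The pieces have length between $12K$ and $13K$, so $\operatorname{osc}U\le\delta$. Proposition \ref{prop:ramp} applies at the centre of each rising piece, with $d=\ell=1$, $\eta=0$ and $\sigma\le e/L$.

Choose $N\ge cL/K$ such centres in the first quarter of the circle, and $N$ in the third. Let $\varphi$ be the step function that rises by $1/N$ at each of the former and falls by $1/N$ at each of the latter, so that it equals $1$ on the second quarter and $0$ on the fourth. Summing over these disjoint ramps and using Cauchy--Schwarz, Lemma \ref{lem:slow} applies with
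\[
A_1^2=\frac{C}{L\theta N}\le\frac{CK^2}{\delta L^2},\qquad A_2=0.
\]
Take $\tau:=t_{\mathrm{mix}}$, which we may assume finite. By submultiplicativity, the distance to $\mu$ is at most $1/32$ from time $5\tau$ onwards. Each quarter has mass at least $1/(4e)>1/32$, and $\PP(T\ge5\tau)\ge e^{-5}$. Hence $c\le\E[(\varphi(X_T)-\varphi(X_0))^2]\le2A_1\sqrt\tau$, and so $\tau\ge c\delta L^2/K^2$.
\end{proof}

Part (ii) needs two lemmas. The first shows that rounding errors in the acceptance variable accumulate only diffusively. It uses an inequality for products of projections familiar from the non-commutative union bound \cite{sen}.

\begin{lemma}
\label{lem:run}
Fix a starting position, a direction and the lengths of $n\le10^{-4}m^2/\delta$ consecutive moves. If the initial $k$ has its distribution under $\nu$, then all $n$ moves are accepted with probability at least $1/10$.
\end{lemma}

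\begin{proof}
Scale $\pi$ to a function $\tilde\pi$ with values in $[e^{-\delta},1]$, and call $h=u\tilde\pi(x)$ the height. Let $x_0,\dots,x_n$ be the positions visited if all moves are accepted. Let $O_t$ be the orthogonal projection of $L^2(0,1)$ onto the functions that vanish above $\tilde\pi(x_t)$ and are constant on each cell $(\tilde\pi(x_t)u_{k-1},\tilde\pi(x_t)u_k]$. Accepting move $t$ and then redrawing $u$ within its cell applies $O_t$ to the sub-probability density of the height.

Let $g(h)$ equal $1$ for $h\le e^{-2\delta}$ and $0$ for $h\ge e^{-\delta}$, and be linear in $\log h$ in between. It vanishes above $\tilde\pi(x_t)$, and oscillates by at most $2/m$ on each cell. All cells but the first lie above $e^{-3\delta}$, and $g=1$ below that level. Approximating $g$ by $1$ on the first cell and by its mean on the others gives
\[
\|g-O_tg\|_{L^2}^2\le(2/m)^2(1-e^{-3\delta})\le12\delta/m^2.
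\]
Put $g_0:=g$ and $g_t:=O_tg_{t-1}$. By Pythagoras,
\[
\|g-g_t\|_{L^2}^2=\|g-O_tg\|_{L^2}^2+\|O_t(g-g_{t-1})\|_{L^2}^2,
\]
so $\|g-g_n\|_{L^2}^2\le12n\delta/m^2$. The initial height is uniform on $(0,\tilde\pi(x_0)]$, so its density is at least $g$. Each $O_t$ preserves positivity, and the required probability is therefore at least $\int g_n\ge e^{-2}-\sqrt{12\cdot10^{-4}}>1/10$.
\end{proof}

The second lemma is a standard Nash inequality argument (compare \cite{dsc}).

\begin{lemma}
\label{lem:nash}
Let $0<b\le L/2$ and $\varepsilon>0$. Call a kernel $Q$ on the circle \emph{good} if $Q(x,dy)\ge\varepsilon b^{-1}\I\{|y-x|\le b\}dy$ for all $x$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that any product of $\pi$-invariant kernels with at least $C_\varepsilon(L/b)^2$ good factors is within $1/8$ of $\pi$ in total variation from every starting point.
\end{lemma}

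\begin{proof}
Constants here depend only on $\varepsilon$. A good kernel gives a fixed fraction of any mass a density of at most $CL/b$ with respect to $\pi$, and invariant kernels preserve this bound. After $C$ good factors, and at a cost of $1/16$ in total variation, we may thus assume that the law has a density $f\le CL/b$. Put
\[
\mathcal D(f):=\frac1{Lb}\iint_{|x-y|\le b}(f(x)-f(y))^2dx\,dy.
\]
No factor increases $z:=\|f\|_2^2$. A good factor decreases it by $\E[(f(X)-Q^*f(Y))^2]$, where $X\sim\pi$ and $Y\sim Q(X,\cdot)$. This is at least $c\mathcal D(f)$, by the minorisation and the triangle inequality, since the $b$-neighbourhoods of two points at distance at most $b$ overlap in length at least $b$.

For $b\le w\le L$ let $f_w(x):=w^{-1}\int_0^wf(x+y)\,dy$. Splitting each shift into $\lceil w/b\rceil$ equal parts gives $\|f-f_w\|_2^2\le C(w/b)^2\mathcal D(f)$, while $\|f_w\|_2^2\le CL/w$. Hence
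\[
z\le C_2(w/b)^2\mathcal D(f)+C_2L/w,
\]
where we take $C_2$ large enough that $z\le2C_2L/b$. While $z\ge2C_2$, the choice $w=2C_2L/z$ gives $\mathcal D(f)\ge c(b/L)^2z^3$, so each good factor increases $z^{-2}$ by at least $c(b/L)^2$. After $C(L/b)^2$ good factors, therefore, $z\le2C_2$. The choice $w=L$ gives $z-1\le\|f-f_L\|_2^2\le C(L/b)^2\mathcal D(f)$. A further $C(L/b)^2$ good factors then make $z-1\le1/64$, which bounds the remaining total variation distance by $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}(ii)]
It suffices to show that $t_{\mathrm{mix}}\le CL^2/D$. If $D<100$, this follows from Lemma \ref{lem:nash} with $b=1$. Suppose then that $D\ge100$.

Let $T_0<T_1<\cdots$ be the refreshment times, and condition on $T_0,T_2,T_4,\dots$. These divide time into blocks, and the positions at their endpoints form a Markov chain with $\pi$-invariant kernels. In a block with $N$ moves, the number $j$ of moves after the middle refreshment is uniform on $\{0,\dots,N\}$.

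Suppose that $D/2\le N\le D$. With probability $1/4$ the two parts of the block start in directions $+1$ and $-1$ respectively. Whatever the step lengths and the value of $j$, Lemma \ref{lem:run} shows that all moves are then accepted with probability at least $1/100$. A backward step $-S$ has the law of $S-1$. So the law of the displacement over the block dominates $1/400$ times that of
\[
S_1+\dots+S_N-j,
\]
where the $S_i$ are independent, uniform on $[0,1]$ and independent of $j$. Now $S_1-j$ is uniform on $[-N,1]$, so this variable has density
\[
y\mapsto\frac{\PP(y-1\le S_2+\dots+S_N\le y+N)}{N+1}.
\]
For $|y|\le N/2$ the numerator is at least $1/2$, because $S_2+\dots+S_N$ is symmetric on $[0,N-1]$. The kernel of such a block is therefore good, with $b=D/4$ and an absolute constant $\varepsilon$.

The block lengths are independent with mean $2D$, each block has $D/2\le N\le D$ with probability at least $c$, and $T_0$ has mean $D$. By the Chebyshev and Markov inequalities, for a large enough absolute constant $C$, at least $C_\varepsilon(L/b)^2$ good blocks are completed by time $CL^2/D$ with probability at least $7/8$. On this event Lemma \ref{lem:nash} shows that the conditional law of the state at the end of the last completed block is within $1/8$ of $\mu$, since the momentum has just been refreshed. Moves and refreshments each preserve $\mu$, so the remaining steps do not increase this distance. Averaging over the refreshment times gives $t_{\mathrm{mix}}\le CL^2/D$.
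\end{proof}

\end{document}
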